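\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\COR}{\mathsf{COR}}
\DeclareMathOperator{\tw}{\mathsf{tw}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Correlation polytopes of minor-free graphs]{A Universal Exponent for Correlation Polytopes of Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aboulker, Fiorini, Huynh, Macchia and Seif showed that the correlation polytope of an $n$-vertex graph $G$ in a proper minor-closed class has extension complexity at least $2^{c(\tw(G)+\log n)}$, where $c>0$ depends on the class. We prove that one constant $c$ works for all classes, with finitely many exceptional graphs in each. Excluding $K_t$ as a minor costs only an additive term $t^{O(1)}$ in the exponent.
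\end{abstract}

\maketitle

\section{Introduction}

Graphs are finite and simple unless we say otherwise, and logarithms have base $2$. The \emph{correlation polytope} $\COR(G)$ of a graph $G=(V,E)$ is the convex hull of the vectors $x\in\{0,1\}^{V\cup E}$ with $x_{uv}=x_ux_v$ for every edge $uv$. Optimizing over it is the same as binary quadratic optimization on $G$, or as \textsf{MAP} inference in a binary pairwise graphical model.

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope having $P$ as an affine image. Fiorini, Massar, Pokutta, Tiwary and de Wolf~\cite{FMPTW} proved that $\xc(\COR(K_n))=2^{\Omega(n)}$; see also~\cite{KW}. For certain graphs of bounded degree, G\"o\"os, Jain and Watson~\cite{GJW} obtained the bound $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta~\cite{PP} recently reached $2^{\Omega(n)}$. These two results concern the stable set polytope, which is a projection of a face of the correlation polytope.

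For a general graph, the relevant parameter is the \emph{treewidth} $\tw(G)$. It is the least $k$ such that the vertices of $G$ can be represented by subtrees of a tree, with adjacent vertices receiving intersecting subtrees and with no node in more than $k+1$ subtrees. A \emph{minor} of $G$ is a graph obtained from it by deletions and edge contractions. A minor-closed class is \emph{proper} if it omits some graph, and hence some complete graph $K_t$.

Aboulker, Fiorini, Huynh, Macchia and Seif~\cite{AFHMS} proved that $\xc(\COR(G))=2^{O(\tw(G)+\log n)}$ for all $n$-vertex graphs $G$. They conjectured that
\begin{equation}\label{eq:conj}
\xc(\COR(G))\ge 2^{c(\tw(G)+\log n)}
\end{equation}
for an absolute constant $c>0$. Their main theorem gives~\eqref{eq:conj} in every proper minor-closed class, with a constant that depends on the class.

Their proof works inside one grid minor, and this makes the dependence unavoidable. The grid theorem of Gorsky, Stamoulis, Thilikos and Wiederrecht~\cite{GSTW} yields $c=\Omega(1/t^2)$ for $K_t$-minor-free graphs of large treewidth. No grid theorem can yield more than $O(1/t)$. Indeed, there are arbitrarily large graphs of genus $g$ and treewidth $\Omega(\sqrt{gn})$~\cite{GHT}. They exclude $K_t$ for some $t=O(\sqrt g)$, and their grid minors have height at most $\sqrt n$.

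Our main result removes the dependence of $c$ on the excluded minor.

\begin{theorem}\label{thm:main}
There are absolute constants $c,a>0$ such that, for every $t\ge5$ and every $n$-vertex graph $G$ with no $K_t$ minor,
\[
\xc(\COR(G))\ge 2^{c(\tw(G)+\log n)-t^a}.
\]
\end{theorem}

The term $t^a$ is absorbed as soon as either $\tw(G)$ or $\log n$ is large. Since also $\xc(\COR(G))\ge n$, we obtain the following.

\begin{corollary}\label{cor}
There are absolute constants $c,\gamma>0$ such that~\eqref{eq:conj} holds
\begin{enumerate}[label={\rm(\roman*)}]
\item for all but finitely many graphs in every proper minor-closed class, and
\item for every graph $G$ whose largest complete minor has at most $\tw(G)^\gamma$ vertices.
\end{enumerate}
\end{corollary}

Part (i) implies the main theorem of~\cite{AFHMS}, and the graphs in part (ii) do not lie in any one proper minor-closed class. In both cases $\log\xc(\COR(G))$ is determined up to an absolute constant factor. On surfaces the additive loss is only linear.

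\begin{theorem}\label{thm:genus}
There is an absolute constant $c>0$ such that, for every $n$-vertex graph $G$ of Euler genus $g$,
\[
\xc(\COR(G))\ge 2^{c(\tw(G)+\log n)-g}.
\]
\end{theorem}

Thus the conjecture also holds whenever the genus is at most a small constant times the treewidth. We do not settle it for all graphs.

In place of one large grid, we find many copies of a fixed planar gadget, wired together along a graph $H$ that retains a constant fraction of the treewidth of $G$. Using planar gadgets to compute on a face of $\COR(G)$ is the idea of~\cite{AFHMS}. The hard instance that we place on $H$ is a lifted Tseitin system, as in~\cite{GJW}. Most of the work goes into finding $H$. We cut a surface open, replace the resulting disc by a flat one with roughly the same boundary distances, and route a square lattice from the flat disc back into the graph.

\section{The lower bound}

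Passing to a face does not increase extension complexity. We also need two facts from~\cite[Observations 4 and 5]{AFHMS}.

\begin{observation}\label{obs:basic}
We have $\xc(\COR(G))\ge|V(G)|$, and $\xc(\COR(G))\ge\xc(\COR(J))$ for every minor $J$ of $G$.
\end{observation}

We use the following standard properties of a graph of treewidth $k$; see~\cite{Reed,ST93}.
\begin{itemize}
\item It has a bramble of order $k+1$, and in every tree-decomposition some bag meets all elements of this bramble.
\item It has a set $Z$ of $k+1$ vertices that is \emph{well-linked}: any two disjoint subsets of $Z$ of the same size $m$ are joined by $m$ disjoint paths.
\item For any nonnegative vertex weights it has a \emph{balanced separator} of size at most $k+1$. After deleting this set, the components can be put in two groups, each having at most two thirds of the total weight.
\end{itemize}
The empty graph is given treewidth $0$.

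\subsection{Networks of gadgets}

\begin{lemma}\label{lem:gadget}
There are a plane graph $\Gamma$, with $52$ \emph{terminals} on its outer face, and a face of $\COR(\Gamma)$ with the following properties. Every $0/1$ assignment to the terminals extends to a vertex of the face. On the vertices of the face, every real function of the terminal values agrees with a linear function.
\end{lemma}

\begin{proof}
Take a circuit of \textsf{AND} and \textsf{NOT} gates with $52$ inputs that computes the indicator function of each of the $2^{52}$ assignments. Draw it from left to right with the inputs on a vertical line, and replace each crossing by the standard planar crossover circuit. Represent a wire by an edge $uv$ with the equation $x_u+x_v-2x_{uv}=0$, and a \textsf{NOT} gate by an edge with $x_u+x_v-2x_{uv}=1$. Represent an \textsf{AND} gate by a triangle $uvw$ with
\[
x_{uv}-2x_{uw}-2x_{vw}+3x_w=0,
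\]
which at a vertex of the polytope says that $x_w=x_ux_v$. Each equation is the equality case of a valid inequality. So together they define a face, whose vertices are the evaluations of the circuit.
\end{proof}

Let $H$ have maximum degree at most $4$. A \emph{network over $H$} consists of disjoint copies $\Gamma_v$ of $\Gamma$, for $v\in V(H)$, together with $13$ edges between terminals of $\Gamma_u$ and terminals of $\Gamma_v$ for each $uv\in E(H)$. No terminal may be used twice. Our results follow from the next two theorems.

\begin{theorem}\label{thm:hard}
If $J$ is a network over a nonempty graph $H$, then $\xc(\COR(J))\ge2^{\tw(H)/8}$.
\end{theorem}

\begin{theorem}\label{thm:minor}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $G$ has Euler genus $g$, then some minor of $G$ is a network over a graph $H$ with $\tw(G)\le C(\tw(H)+g+1)$.
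\item If $G$ has no $K_t$ minor, where $t\ge5$, then some minor of $G$ is a network over a graph $H$ with $\tw(G)\le C\tw(H)+t^C$.
\end{enumerate}
\end{theorem}

For Theorem~\ref{thm:hard}, we turn nonnegative matrices of rank one into nonnegative combinations of conjunctions. This method comes from~\cite{CLRS,GLMWZ,KMR}. We need a version with an alphabet of constant size, so we give a proof.

Let $A=\{1,\dots,9\}\times\{\pm1\}^9$, so that $|A|\le2^{13}$. For $\alpha=(i,x)$ and $\beta=(j,y)$ in $A$, put $\alpha*\beta=x_jy_i$. For a finite set $E$, apply $*$ coordinatewise on $A^E$. Given $u,v\colon A^E\to\R_{\ge0}$, define a function of $z\in\{\pm1\}^E$ by
\[
h_{u,v}(z)=\Ex\bigl[u(\alpha)v(\beta)\bigm|\alpha*\beta=z\bigr]
=\Ex\Bigl[u(\alpha)v(\beta)\prod_{e\in E}\bigl(1+(\alpha_e*\beta_e)z_e\bigr)\Bigr],
\]
where $\alpha,\beta$ are independent and uniform. Write $\|u\|^2=\Ex u(\alpha)^2$.

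A \emph{term} of degree $|T|$ is a product $\prod_{e\in T}(1+\sigma_ez_e)$ with $T\subseteq E$ and $\sigma_e=\pm1$. For $h\colon\{\pm1\}^E\to\R_{\ge0}$, let $\cost(h)$ be the minimum of $\sum_\ell w_\ell4^{\deg P_\ell}$ over all expressions $h=\sum_\ell w_\ell P_\ell$ with terms $P_\ell$ and weights $w_\ell\ge0$.

\begin{lemma}\label{lem:cost}
We have $\cost(h_{u,v})\le\frac12(\|u\|^2+\|v\|^2)$.
\end{lemma}

\begin{proof}
We use induction on $|E|$; the case $E=\emptyset$ is clear. Fix $e\in E$, write $\alpha_e=(i,x)$ and $\beta_e=(j,y)$, and condition on $i$ and $j$. For $s,t\in\{\pm1\}$, let $u_s$ be the average of $u$ over the $x$ with $x_j=s$, and let $v_t$ be the average of $v$ over the $y$ with $y_i=t$. These are nonnegative functions on $A^{E\setminus\{e\}}$.

Let $u_{\min}$ and $u_{\max}$ be the pointwise minimum and maximum of $u_+$ and $u_-$, and put $p_s=u_s-u_{\min}$. Define $v_{\min}$, $v_{\max}$ and $q_t$ in the same way. Then $h_{u,v}$ is the average over $i,j$ of
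\[
\frac14\sum_{s,t}(1+stz_e)h_{u_s,v_t}
=\frac12h_{u_{\max},v_{\min}}+\frac12h_{u_{\min},v_{\max}}
+\frac14\sum_{s,t}(1+stz_e)h_{p_s,q_t}.
\]
The identity follows from bilinearity and from $p_++p_-=u_{\max}-u_{\min}$ and its analogue for $v$.

Apply the induction hypothesis to the right side. Write $u_\pm=b_0\pm b_j$, where $b_0,b_1,\dots,b_9$ are the Fourier coefficients of $u$ at the characters $1,x_1,\dots,x_9$, for the given $i$. The contribution of $u$ to the resulting bound is
\[
\tfrac14\bigl(\|u_+\|^2+\|u_-\|^2\bigr)+\|u_+-u_-\|^2
=\tfrac12\bigl(\|b_0\|^2+9\|b_j\|^2\bigr).
\]
By Parseval's identity, the average of this over $i$ and $j$ is at most $\frac12\|u\|^2$. The same argument applies to $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $H$ is connected and $\tw(H)\ge2$. Let $E=E(H)$, $N=|V(H)|$ and $r=\xc(\COR(J))$. Fix a vertex $v_0$ of $H$. For $X\subseteq V(H)$, let $\delta(X)$ be the set of edges leaving $X$. Put $\kappa(X)=-1$ if $v_0\in X$, and $\kappa(X)=1$ otherwise. With $z^S=\prod_{e\in S}z_e$, define
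\[
f(z)=\sum_{v\in V(H)}\frac{1-\kappa(\{v\})z^{\delta(\{v\})}}2-1 .
\]
The signs $\kappa(\{v\})z^{\delta(\{v\})}$ have product $-1$, so $0\le f\le N$.

Consider the face of $\COR(J)$ given by Lemma~\ref{lem:gadget} in every gadget, and by equal values at the ends of every edge between gadgets. Through a fixed surjection $\{0,1\}^{13}\to A$, each vertex of this face encodes some $\alpha\in A^E$, and every $\alpha$ occurs. For fixed $\beta$, the value $f(\alpha*\beta)$ is given by an affine function that is nonnegative on the face. By Yannakakis' theorem~\cite{Yan},
\[
f(\alpha*\beta)=\sum_{\ell=1}^{r+1}u_\ell(\alpha)v_\ell(\beta)
\]
with $u_\ell,v_\ell\ge0$. Each summand is at most $N$, so after rescaling $\|u_\ell\|^2=\|v_\ell\|^2\le N$. Since $f=\sum_\ell h_{u_\ell,v_\ell}$ and $r>N$, Lemma~\ref{lem:cost} gives $\cost(f)\le(r+1)N\le r^2$.

To bound the cost from below we use Grigoriev's functional~\cite{Gri}. Let $Z$ be a well-linked set of size $\tw(H)+1$, and call $X$ \emph{small} if $|X\cap Z|<|Z|/2$. As $H$ is connected, distinct small sets have distinct cuts. Define a linear functional $\Phi$ by $\Phi(z^{\delta(X)})=\kappa(X)$ for small $X$, and $\Phi(z^S)=0$ for all other $S$. The empty set and the singletons are small, so $\Phi(f)=-1$.

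Let $P=\prod_{e\in T}(1+\sigma_ez_e)$ be a term, and suppose first that $|T|<|Z|/4$. Every small $X$ with $\delta(X)\subseteq T$ satisfies $|X\cap Z|\le|\delta(X)|<|Z|/4$. These sets therefore form a group under symmetric difference. Now $\Phi(P)$ is the sum over this group of the character $X\mapsto\kappa(X)\sigma^{\delta(X)}$, so $\Phi(P)\ge0$. If instead $|T|\ge|Z|/4$, then $\Phi(P)\ge-2^{|T|}\ge-2^{-|Z|/4}4^{|T|}$. Hence $\cost(f)\ge2^{|Z|/4}$, and $r\ge2^{|Z|/8}$.
\end{proof}

\subsection{Graphs on surfaces}

A \emph{model} of a graph $J$ in another graph assigns a connected subgraph, called a \emph{part}, to each vertex and each edge of $J$. Two parts are \emph{incident} if they belong to an edge and one of its ends. Distinct parts must intersect exactly when they are incident. A graph containing a model of $J$ has $J$ as a minor.

In this subsection $M$ is a graph of maximum degree at most $3$, embedded in a closed surface $\Sigma$ of Euler genus $g$. Its faces need not be discs. A model in $M$ is \emph{spread} if no face touches two distinct non-incident parts. Let $\tau(M)$ be the largest value of $\tw(H)$ such that some network over $H$ has a spread model in $M$.

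A face touches at most two parts of a spread model, and deleting one vertex of $H$ removes both. This gives the following.

\begin{observation}\label{obs:avoid}
Given $q$ faces of $M$, some network over a graph of treewidth at least $\tau(M)-q$ has a spread model that touches none of them.
\end{observation}

We fix a drawing of the gadget, called the \emph{tile}. Add a pendant edge at each terminal of $\Gamma$. By planarity, for a large even integer $w$, we can model $\Gamma$ and these edges in the square $[-w/2,w/2]^2$ of the integer grid so that the following hold.
\begin{itemize}
\item Non-incident parts are at distance at least $100$.
\item The parts of the pendant edges are paths, called \emph{wires}. Thirteen wires end on each side of the square, at offsets $0,\pm100,\dots,\pm600$ from its midpoint.
\item Within distance $100$ of the boundary of the square, the model consists only of the straight final pieces of the wires.
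\end{itemize}
When two tiles are placed side by side, their wires join up.

\begin{lemma}\label{lem:planar}
If a subgraph $M_1$ of $M$ lies in an open disc of $\Sigma$, then $\tw(M_1)=O(\tau(M)+1)$.
\end{lemma}

\begin{proof}
The planar graph $M_1$ has an $m\times m$ grid minor with $m=\Omega(\tw(M_1))$~\cite{RST}. Fill this grid with tiles and discard the unused wires. We obtain a model in $M$ of a network over a grid of height $\lfloor(m-1)/w\rfloor$. If a face of $M$ touches the branch sets of two grid vertices, then these vertices share a face of the embedded grid. A grid has a unique planar embedding, so they lie on a common unit square or on the boundary cycle. Hence the model is spread.
\end{proof}

The general case uses two results on planar graphs.
\begin{itemize}
\item \emph{Steiner point removal}~\cite{SPR}. Let $T$ be a set of vertices of a connected planar graph. There is a minor with vertex set $T$, each vertex of $T$ lying in its own branch set, with the following property. If each edge is weighted by the original distance between its ends, then all distances on $T$ are preserved up to an absolute constant factor.
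\item \emph{The Okamura--Seymour theorem}~\cite{OS}. Consider a list of pairs of vertices on the outer face of a plane graph. Suppose that every edge cut has at least as many edges as there are pairs that it separates. Then the pairs can be joined by paths that together use each edge at most twice. (Doubling all edges and pairs supplies the parity condition of~\cite{OS}.)
\end{itemize}

\begin{proposition}\label{prop:surface}
We have $\tw(M)=O(\tau(M)+g+1)$, with an absolute implied constant.
\end{proposition}

\begin{proof}
Let $L$ be a large integer. It will be fixed as an absolute constant in Step~4, and the constants in Steps~1--4 do not depend on it. The \emph{length} of a curve in $\Sigma$, in general position with respect to $M$, is its number of crossings with edges of $M$.

We prove $\tw(M)\le C_1(\tau(M)+1)+C_2g$ by induction on $g$, where $C_1$ is a large constant and $C_2=2C_1+2L$. Lemma~\ref{lem:planar} handles $g=0$.

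Suppose that some noncontractible simple closed curve has length less than $2L$. Delete the edges that it crosses, cut along it, and cap the holes with discs. This gives one or two surfaces of smaller Euler genus. The subgraph $M'$ in one of them has $\tw(M')\ge\tw(M)-2L$. A spread model in $M'$ that touches no face containing a cap is also spread in $M$. So $\tau(M')\le\tau(M)+2$ by Observation~\ref{obs:avoid}, and induction applies.

From now on, $g\ge1$ and there is no such curve. It suffices to prove $\tw(M)=O(\tau(M)+g)$ in this case, with a constant that does not depend on $C_1$.

\medskip\noindent\textbf{Step 1: cutting the surface open.}
A \emph{cut graph} is a multigraph embedded in $\Sigma$ whose complement is an open disc (see~\cite{EH}). Choose a cut graph $Q$ of minimum length, prune its leaves, and suppress vertices of degree two where possible. By Euler's formula, $Q$ has at most $3g$ edges, which we call \emph{arcs}. Cutting along $Q$ gives a closed disc $D$, whose boundary consists of two \emph{banks} for each arc. For $x,y\in\partial D\setminus M$, let $d(x,y)$ be the least length of a curve in $D$ between them.

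We claim the following.
\begin{enumerate}[label=$(*)$]
\item Suppose that $x$ lies on a bank, with at least $L$ crossings on each side of it along that bank. If $d(x,y)<L$, then $y$ lies on the same bank, and the segment between $x$ and $y$ has length $d(x,y)$.
\end{enumerate}
A shortest curve $\eta$ from $x$ to $y$ splits $D$ into two discs. Call a segment of an arc \emph{dividing} if it has a different disc on each side. Exchanging a dividing segment for $\eta$ gives another cut graph. So every dividing segment has length at most $d(x,y)<L$.

Along the arc $e$ containing $x$, the property of being dividing switches at $x$, switches at the image of $y$ if this is interior to $e$, and switches nowhere else. Neither of the two segments from $x$ to an end of $e$ can be dividing throughout. It follows that the image of $y$ is interior to $e$, and that the segment $\mu$ between it and $x$ is trivial or dividing. Thus $\mu$ has length at most $d(x,y)$.

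If $y$ were on the opposite bank, then $\eta\cup\mu$ could be perturbed to a simple closed curve of length less than $2L$ that crosses $Q$ exactly once. This curve bounds a disc. The part of $Q$ in that disc has no cycle, because $\Sigma\setminus Q$ is connected. It therefore contains a leaf of $Q$, a contradiction. This proves $(*)$.

On each arc of length $\ell\ge3L$, place a \emph{mark} after $L,2L,\dots,(\lfloor\ell/L\rfloor-1)L$ crossings. A segment between consecutive marks of an arc is a \emph{port}. At most $9gL$ crossings of $Q$ lie outside the ports. If there are no ports, we delete the edges crossing $Q$ and finish by Lemma~\ref{lem:planar}.

Otherwise, each mark and each port appears twice on $\partial D$. The marks divide $\partial D$ into ports and at most $6g$ other intervals, called \emph{gaps}, of total length at most $18gL$. Statement $(*)$ applies to all points $x$ of ports. In particular, distinct marks of $\partial D$ are at distance at least $L$.

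\medskip\noindent\textbf{Step 2: a flat disc.}
Draw the dual graph of $M$ in $D$, using the marks as the vertices of the regions containing them. Apply Steiner point removal to the marks. The edges of the resulting minor can be drawn as noncrossing chords of a disc. Add the cycle through the marks in their boundary order, and give each edge $xy$ the length $d(x,y)/L\ge1$.

We thin out the chords by the greedy spanner algorithm~\cite{ADDJS}. Start with the boundary cycle and examine the chords by increasing length. Keep a chord only if the current distance between its ends exceeds nine times its length. This increases distances by a factor of at most $9$. Then subdivide each boundary edge into \emph{sides} of length between $1/20$ and $1/10$, and call the ends of the sides \emph{corners}. The gaps have $O(g)$ sides in total.

Let $B$ be the resulting outerplanar graph. On every bounded face of $B$, each edge has at most one tenth of the perimeter. This is clear for sides. For chords, consider the last chord of the face that was kept.

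Realize each bounded face as a convex polygon with these edge lengths, inscribed in a circle. If the radius is $\rho$, then every edge has length at most $2\pi\rho/10$. The center lies inside the polygon, since otherwise the longest edge would be at least $2/\pi$ times the sum of the others. So the polygon contains the concentric disc of radius $\rho/2$. Consequently, distance along its boundary is at most an absolute constant times Euclidean distance.

Glue the polygons along the chords to obtain a disc $F$, with path metric $\dist$. By the last paragraph, distances between points of $B$ are the same in $F$ as in $B$, up to a constant factor. Hence the following hold, for an absolute constant $c_0>0$.
\begin{enumerate}[label={\rm(F\arabic*)}]
\item For marks $x,y$ we have $\dist(x,y)\ge c_0\,d(x,y)/L$. Moreover, $x$ and $y$ are joined by a path of length $O(d(x,y)/L)$ made of straight pieces of length at least $1/20$.
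\item Points at distance $s$ along $\partial F$ are at distance at least $c_0\min\{1,s\}$ in $F$.
\end{enumerate}

\medskip\noindent\textbf{Step 3: the graph $H$.}
Lay out the polygons in the plane, with adjacent ones on opposite sides of their common chord. This defines a map $F\to\R^2$ that is a local isometry in the interior, although it need not be injective.

Fix a constant $\lambda>0$ much smaller than $c_0^2$, and put $\eps=\lambda/w$. Take a square lattice of spacing $\eps$ whose lines avoid the images of the corners, and a sublattice of spacing $\lambda$. The components of the preimages of their lines are the \emph{fine lines} and \emph{coarse lines} of $F$. Each is a simple arc between two boundary points, and the map to $\R^2$ is injective on it. So parallel lines are disjoint, and perpendicular lines cross at most once.

Let $H_0$ be the subgraph of the coarse lattice induced by the lattice points at distance at least $2\lambda$ from $\partial F$. By (F2), the ball of radius $c_0/40$ around the midpoint of a side is a Euclidean half-disc. For each side, choose a coarse line that meets it within $\lambda$ of its midpoint, at an angle of at least $45^\circ$. The segment of this line from the side to the first vertex of $H_0$ is a \emph{stub}. Let $H_1$ be $H_0$ together with all stubs. We need one more property.
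\begin{enumerate}[label={\rm(F\arabic*)},start=3]
\item Every component of $F\setminus H_1$ has diameter $O(1)$ and contains at most one corner.
\end{enumerate}
Indeed, a component that is not a lattice square stays within $4\lambda$ of $\partial F$. As a point moves in such a component, its nearest boundary point jumps by at most $9\lambda/c_0$ along $\partial F$, by (F2). Near the midpoint of a side, the $4\lambda$-neighborhood of $\partial F$ is a straight strip. The stub and its continuation in $H_0$ cut across this strip. So the component is confined between two consecutive stubs, which proves (F3).

In each port of $\partial F$ choose one stub and call it the \emph{door}. Each port of $Q$ thus has two doors, one on each bank. Let $H$ be obtained from $H_0$ by adding, for every port of $Q$, an edge between the inner ends of its two doors. Then $H$ has maximum degree at most $4$.

Center a tile, scaled by $\eps$, at each vertex of $H_0$. Along each door, extend the thirteen wires straight to $\partial F$. Discard the wires that correspond to no edge of $H$. We will transfer this drawing to $M$.

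\medskip\noindent\textbf{Step 4: routing the lattice.}
Attach a half-disc, called a \emph{pocket}, to $D$ along each gap, and let $D^+$ be the enlarged disc. Let $M^+$ be the part of $M$ in $D$, modified as follows. The crossing points on ports become vertices of degree one. The crossing points on each gap are merged into one vertex, drawn on the outer boundary of the pocket.

We assign the ends of the fine lines to vertices of $M^+$. An end on a gap goes to the merged vertex of that gap. The $O(1/\eps)$ ends on a port go to distinct crossing points of that port, in the same order.

The \emph{band} of a door consists of the $w+1$ fine lines running parallel to it at distance at most $\lambda/2$. We require that, for each port of $Q$, the bands of its two doors are assigned to the same $w+1$ crossing points. For large $L$ this can be done by reserving $w+1$ evenly spaced crossing points. The offsets of the wires are symmetric, so the wires on the two banks are assigned to the same thirteen points.

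Each fine line now gives a pair of vertices of $M^+$. We check the cut condition. By planar duality, it suffices to show that any two points $x,y\notin M$ of ports separate at most $d(x,y)$ pairs in the cyclic order.

If $d(x,y)<L$, then by $(*)$ one of the intervals between $x$ and $y$ lies within ports and contains only $d(x,y)$ crossing points. Each of these carries at most one end, as required.

If $d(x,y)\ge L$, move $x$ and $y$ to ends of their ports. This changes the number of separated pairs by $O(1/\eps)$ and the distance by at most $2L$. The line of every pair separated by the two marks crosses the path given by (F1). So the number of pairs separated by $x$ and $y$ is $O(d(x,y)/(\eps L))$, which is at most $d(x,y)$ for large $L$. We now fix $L$.

Apply the Okamura--Seymour theorem. Thicken the edges of $M^+$ into strips and the vertices into discs, using the pockets as the discs of the merged vertices. We obtain a system of curves, called \emph{strands}, with one strand for each fine line. At most two pieces of strands run along each strip. Inside the pockets, we arrange the ends so that the cyclic order of all ends is the same as in $F$.

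Among such systems in general position, choose one with the fewest crossings. Then each strand is simple and two strands cross at most once. Otherwise we could delete a loop, or exchange the two subarcs between two crossings.

It follows that two strands cross exactly when the corresponding lines do. The strands crossing a given strand correspond to parallel lines, so they are pairwise disjoint. The order in which they cross it is therefore determined by their ends. Hence there is a homeomorphism $\phi\colon F\to D^+$ that takes each fine line to its strand.

\medskip\noindent\textbf{Step 5: $\tw(H)\le\tau(M)+O(g)$.}
Let $\Pi\subseteq F$ be the preimage under $\phi$ of the gaps of $D$. It consists of $O(g)$ curves that cross $O(g)$ fine lines in total, so it meets $O(g)$ cells of the fine lattice. Delete every vertex of $H$ whose tile or attached wires come within $100\eps$ of $\Pi$. Each cell is this close to only $O(1)$ tiles and wires, so we delete $O(g)$ vertices.

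Each remaining component of $H$ is mapped either into a pocket or into $D$. Only $O(g)$ strands meet the pockets, so the components of the first kind have $O(g^2)$ vertices. They use no doors and are therefore planar. Hence their treewidth is $O(g)$.

Let $H'$ be the union of the components of the second kind. Glue $D$ back into $\Sigma$. The wires on opposite banks join up, and the tiles and wires of $H'$ form a drawing of a network over $H'$. Replace each part by the subgraph of $M$ formed by the vertices and edges whose discs and strips it meets, including the ends of these edges. These subgraphs are connected, and incident ones intersect. We show that they form a spread model.

Suppose that a face of $M$ touches the subgraphs of two parts $X$ and $Y$. A strip contains at most two pieces of strands, and the disc of a vertex of $M$ contains at most three. So some curve in $\Sigma$ joins $X$ to $Y$ and crosses strands at most $20$ times.

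Follow this curve from $X$, viewing it in $F$. Until it meets $\partial D$, it stays within $30\eps$ of its starting point. It can thus reach $\partial F$ only if $X$ is a wire through a door, and then only inside the band of that door. It reappears on the opposite bank between the same two lines of the band. Since it crosses at most $20$ lines altogether, it always reappears within $30\eps$ of $X$. So the whole curve stays within $60\eps$ of $X$, and in particular never reaches $\Pi$. By the choice of the tile, $Y$ is equal or incident to $X$. Thus $\tw(H')\le\tau(M)$, which completes this step.

\medskip\noindent\textbf{Step 6: $\tw(M)=O(\tw(H)+\tau(M)+g)$.}
Subdivide $M$ at its crossing points with $Q$. Associate each port of $Q$ with one end of the corresponding edge of $H$. We first compare cuts in the two graphs.
\begin{enumerate}[label=$(**)$]
\item Color $V(H)$ red and blue, with $b$ bichromatic edges, and give each port the color of its vertex. Then $O(b+g)$ edges of $M$ separate the crossing points on red ports from those on blue ports.
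\end{enumerate}
Extend the coloring to $H_1$. The outer end of a door gets the color of its port. The outer ends of stubs on gaps are red, and all other stubs are monochromatic. Then $H_1$ has $b+O(g)$ bichromatic edges.

Call a corner \emph{odd} if the two neighboring stubs have outer ends of different colors. Consider the edges dual to the bichromatic edges. By (F3), a component of $F\setminus H_1$ has odd degree in this dual subgraph exactly when it contains an odd corner. So the odd corners can be paired by edge-disjoint dual paths, each with at least one edge. By (F3) again, both the number of pairs and the sum of their distances in $F$ are $O(b+g)$.

No odd corner is interior to a gap. Move each odd corner along its port to a mark, without passing the door. By (F1), the resulting pairs of marks can be joined by curves in $D$ of total length $O(b+g)$. Between a red port and a blue port of $\partial D$ there is an odd number of ends of these curves. So any path in $D$ between the two ports crosses one of them. Deleting the edges crossed by the curves, and the edges at crossing points outside ports, proves $(**)$.

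Now let $Z$ be a well-linked set in $M$ of size $k=\tw(M)+1$. Suppose first that a set $S$ of fewer than $k/10$ vertices separates $Z$ from the crossing points. The components of $M-S$ that meet $Z$ lie in the disc $\Sigma\setminus Q$. By Lemma~\ref{lem:planar}, their union has a balanced separator $S'$ of size $O(\tau(M)+1)$, for unit weights on $Z$. Then $S\cup S'$ separates two subsets of $Z$ of size at least $k/3-|S\cup S'|$. Hence $|S\cup S'|\ge k/6$, and $k=O(\tau(M)+1)$.

Otherwise, Menger's theorem gives at least $k/10$ disjoint paths from $Z$ to crossing points. Let $Z'$ be the set of their last vertices. If $q$ edges separate two subsets of $Z'$ of size $m$, then they separate two subsets of $Z$ of size at least $m-q$. So $q\ge m/2$.

Weight each vertex of $H$ by the number of points of $Z'$ on its ports. Each weight is $O(1)$, and the total is at least $k/10-O(g)$. A balanced separator of $H$ gives a coloring with $O(\tw(H)+1)$ bichromatic edges, in which both colors have weight at least $k/30-O(\tw(H)+g)$. Now $(**)$ gives $k=O(\tw(H)+g)$.

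Steps 5 and 6 together prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}\,{\rm(i)}]
Embed $G$, draw a small circle around each vertex, and erase the inside of the circle. After subdividing the circles if necessary, we obtain a simple graph $M$ of maximum degree at most $3$. It has $G$ as a minor, so $\tw(G)\le\tw(M)$. Each circle bounds a face. Hence contracting the circles turns a spread model in $M$ into a model in $G$. Now apply Proposition~\ref{prop:surface}.
\end{proof}

\subsection{Excluding a minor}

We use the polynomial form of the graph minor structure theorem, due to Gorsky, Seweryn and Wiederrecht~\cite[Theorem 1.1]{GSW}. It gives $p=t^{O(1)}$ such that every $K_t$-minor-free graph has a tree-decomposition whose torsos have the following form. After deleting at most $p$ \emph{apex} vertices, the torso is $G_0\cup G_1\cup\dots\cup G_q$ with $q\le p$, where:
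\begin{itemize}
\item $G_0$ is embedded in a surface $\Sigma$ of Euler genus at most $p$;
\item the \emph{vortices} $G_1,\dots,G_q$ are disjoint and are associated with disjoint closed discs of $\Sigma$;
\item the disc of $G_i$ meets $G_0$ exactly in the common vertices $w_1,\dots,w_m$ of $G_0$ and $G_i$, which lie in this order on its boundary;
\item $G_i$ has a path-decomposition $(B_1,\dots,B_m)$ with $w_j\in B_j$ and $|B_j|\le p$.
\end{itemize}
We must remove the vortices at an additive cost. For this we use cuts with connected sides, which cannot pass through a face many times. Thilikos and Wiederrecht~\cite{TW} used this idea for planar graphs with vortices; see also~\cite{GSTW}.

\begin{proof}[Proof of Theorem~\ref{thm:minor}\,{\rm(ii)}]
Take a bramble of order $\tw(G)+1$, and a bag $W$ of the above decomposition that meets all its elements. Let $G^+$ be obtained from $G[W]$ by making the neighborhood of each component of $G-W$ a clique. The bramble restricts to a bramble of $G^+$, so $\tw(G^+)\ge\tw(G)$. Also, $G^+$ is a subgraph of the torso at $W$. Let $U$ be the set of all vortex vertices of this torso.

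Delete the apex vertices from $G^+$. Next choose a maximal family of disjoint triangles that avoid $U$ and whose union does not separate $\Sigma$. There are at most $p$ of them, since they are independent in homology modulo $2$. Delete their vertices too. Let $G'$ be a minimal induced subgraph of the remaining graph with the same treewidth. Then $\tw(G')\ge\tw(G)-4p$, and no clique separates $G'$. We may assume that $\tw(G')\ge4$, as otherwise we can take $H$ empty.

We claim that $G'-U$ contains no $K_4$. By maximality, each triangle of $G'-U$ separates the complement in $\Sigma$ of the deleted triangles. It does not separate $G'$. So one of its two sides contains no vertex of $G'$, where we regard each vortex as lying in its disc. In a copy of $K_4$, the empty side of each triangle is the one that avoids the fourth vertex. These sides cover all three angles at each of the four vertices. So these vertices have degree $3$ in $G'$, and $G'=K_4$, a contradiction.

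Now consider the drawing of $G'\cap G_0$. Draw a small circle around each vertex of $G'-U$, and around the disc of each vortex that meets $G'$. Erase the insides of the circles and subdivide the circles as needed. This gives a simple graph $M$ of maximum degree at most $3$, in which every circle bounds a face. As $G'$ is $2$-edge-connected, so is $M$. Hence $M$ is $2$-connected.

Split each vortex circle into consecutive paths $P_1,\dots,P_m$, each with at least one edge, so that the edges formerly at $w_j$ end on $P_j$. For $v\in V(G')$, define a connected subgraph $M_v$ of $M$ as follows. If $v\notin U$, take the circle of $v$. If $v\in U$, take the union of the paths $P_j$ with $v\in B_j$. In both cases, add the edges of $G'\cap G_0$ formerly at $v$. Adjacent vertices of $G'$ receive intersecting subgraphs. An edge of a vortex circle lies in at most $p$ of these subgraphs, and any other edge lies in at most two.

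Since its degrees are at most $3$, the graph $M$ has a \emph{carving} of width at most $3(\tw(M)+1)$. This is a tree of maximum degree $3$ with leaf set $V(M)$, each of whose edges defines a cut of $M$ with at most that many edges. By a theorem of Seymour and Thomas~\cite[(5.1)]{ST94}, a $2$-connected graph has a carving of minimum width in which both sides of every cut are connected. Fix such a carving.

Suppose that one of its cuts has $2s\ge4$ edges on a vortex circle. Put a new vertex inside the circle, and join it to each of the $2s$ paths into which the cut splits the circle. Contract each side of the cut to a vertex, and delete the remaining old edges. We obtain a bipartite multigraph in $\Sigma$ with three vertices and $2s$ edges. Around the new vertex, the edges alternate between the two others. So all facial walks have length at least $4$, and there are at most $s$ of them. Euler's formula gives $3-2s+s\ge2-p$, that is, $s\le p+1$.

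Represent $v\in V(G')$ by the smallest subtree of the carving that contains $V(M_v)$. This subtree contains a tree edge only if $M_v$ has an edge in the corresponding cut. Every node of the carving has at most three incident edges, so
\[
\tw(G')\le18(\tw(M)+1)+6p^2(p+1).
\]
By Proposition~\ref{prop:surface} and Observation~\ref{obs:avoid}, $M$ has a spread model that avoids all vortex circles, of a network over a graph $H$ with
\[
\tw(G)=O(\tw(H)+p^3).
\]
Contracting the other circles gives a model in $G'-U$.

It remains to replace each edge of this model that is missing from $G$ by a path through a component of $G-W$. Suppose that two edges are routed through the same component. Their ends form a clique in $G'-U$, which has at most three vertices. So the two edges share an end, and the parts containing them already intersect. Non-incident parts therefore remain disjoint, and we obtain a model in $G$.
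\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:genus}]
We may assume that $n\ge2$. Theorems~\ref{thm:hard} and~\ref{thm:minor} and Observation~\ref{obs:basic} give
\[
\log\xc(\COR(G))\ge\frac{\tw(G)-t^C}{8C}
\qquad\text{and}\qquad
\log\xc(\COR(G))\ge\frac{\tw(G)}{8C}-\frac{g+1}8,
\]
respectively. Averaging each of these with the inequality $\log\xc(\COR(G))\ge\log n$, and using $\log n\ge1$, proves both theorems.
\end{proof}

\end{document}
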